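\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\CP}{\mathrm{CP}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Order-Optimal Space--Time Tradeoffs for Exact Recovery in\\ Tensor-Valued and Translation-Invariant Dynamical Systems}
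\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number $S(T)$ of fixed point sensors whose readings over $T$ time steps determine the initial state of a known linear system exactly. If the state has $N$ entries, then $S(T)$ is at least $N/T$, and at least the number $S(\infty)$ needed with unlimited time. We prove that, up to an absolute constant, these are the only obstructions for t-product systems at horizons $T\ge 2m$. More precisely, every $m\times m\times n$ operator satisfies, per lateral slice,
\[
S(T)\le S(\infty)+\frac{72\,mn}{T-m+1},\qquad T\ge m .
\]
No diagonalizability, incoherence or genericity is assumed.

For every convolution operator on a finite group, and more generally every operator that commutes with a transitive group of permutations of the sites, we prove $S(T)\le S(\infty)+72N/T$ for all $T\ge1$. For diagonalizable operators without symmetry, the same holds with $72$ multiplied by an incoherence parameter of the eigenbasis. In each case any mask that succeeds with unlimited time can be completed by a deterministic greedy rule, and one ordering of the added sensors serves all admissible horizons.

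The proof applies a barrier potential to the observability indices of a mask, and yields a rounding theorem that holds for every linear system. Examples show that the condition on $T$ cannot be dropped for t-products, and that neither Bernoulli masks nor masks chosen independently of the dynamics attain these bounds in general. The results concern noiseless identifiability and do not bound condition numbers.
\end{abstract}

\section{Introduction}

Sensors are usually expensive to install and cheap to read. \emph{Dynamical sampling} exploits this asymmetry: a few sensors stay in place while a field evolves, and their time series stand in for the missing spatial samples \cite{LV,ADK13,ACMT}. The basic quantitative question of the subject is the rate of this exchange. If one can wait $T$ time steps, how many sensors are needed?

We consider this question first for systems driven by the t-product \cite{KM},
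\begin{equation}\label{eq:evol}
\Xcal_t=\Acal^t*\Xcal,\qquad \Acal\in\C^{m\times m\times n},\quad \Xcal\in\C^{m\times p\times n}.
\end{equation}
The $p$ lateral slices evolve independently under the same operator, so we count sensors in one lateral slice. Let $S(T)$ be the least size of a mask $\Omega\subseteq[m]\times[n]$ whose samples at times $0,\dots,T-1$ determine that slice.

Chung, Huang and Wang \cite{CHW} characterized the successful masks for long horizons. In the diagonalizable case, let $\Lambda$ be the set of eigenvalues of all Fourier-domain frontal slices. Once $T\ge|\Lambda|$, a mask succeeds exactly when it satisfies a frame condition on each aggregated eigenspace. This describes $S(\infty)$. For shorter horizons they give a rank criterion for a given mask and the necessary count $T|\Omega|\ge mn$, but no upper bound on $S(T)$. A typical operator has $|\Lambda|=mn$, and at that horizon a single sensor already meets the count. The range in which sensors are actually traded for time therefore lies below their threshold.

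We show that the frame condition and the count determine the tradeoff. For every operator $\Acal$ and every $T\ge m$,
\begin{equation}\label{eq:intro}
\max\Big\{S(\infty),\frac{mn}{T}\Big\}\ \le\ S(T)\ \le\ S(\infty)+\frac{72\,mn}{T-m+1}.
\end{equation}
Thus $S(T)\asymp S(\infty)+mn/T$ for $T\ge2m$, with absolute constants. For convolution on any finite group of order $N$, including periodic grids of any dimension, we obtain $S(T)\asymp S(\infty)+N/T$ for all $T\ge1$.

The difficulty is that a sensor supplies $T$ measurements that cannot be chosen separately. Sensor placement is then a covering problem, and the usual random and greedy methods for covering lose a logarithm. For Bernoulli masks this loss does occur. We avoid it by using the fact that the $T$ measurements are consecutive iterates of one operator.

The argument has three parts. The states that a mask has not yet seen form chains $x,Ax,A^2x,\dots$, whose lengths are the observability indices. We first bound from below how much one new sensor shortens these chains. The bound has the form of the Sherman--Morrison formula, so a sensor acts on the indices much as a rank-one perturbation acts on eigenvalues. Next, a barrier argument uses this bound to turn a fractional allocation of sensors into an actual mask. Finally, symmetry or incoherence provides a cheap fractional allocation at every time scale.

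\subsection{Related work}

\noindent\textbf{Dynamical sampling.}
Aldroubi, Davis and Krishtal \cite{ADK13,ADK15} obtained lossless tradeoffs for convolution operators sampled on a sublattice, provided the symbol takes distinct values on each aliasing class, and added extra samples for certain other symbols. The long-horizon frame criterion for general matrices is due to Aldroubi, Cabrelli, Molter and Tang \cite{ACMT}; see also the survey \cite{ACKM}. The tensor model was introduced in \cite{WCH} and developed in \cite{CHW}.

The closest earlier bounds known to us are those of Tang \cite{Tang} for convolution on $\Z_n$. There $S(\infty)$ equals the largest eigenvalue multiplicity $d$. When $T$ divides $n$, periodic masks give $S(T)\le Ln/T$, where $L$ is the largest multiplicity within an aliasing class \cite[Corollary 2.6 and Theorem 2.12]{Tang}. Our bound $d+72n/T$ replaces this product by a sum. For instance, if $d=L=T=\sqrt n$, the two bounds are $n$ and $73\sqrt n$.

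\medskip\noindent\textbf{Sensor and actuator placement.}
For general matrices, even $S(\infty)$ is NP-hard to approximate within a small multiple of $\log N$ \cite{Olsh}. Wolsey's theorem on submodular covering \cite{Wolsey} shows that greedy rank maximization comes within a factor $1+\ln T$ of $S(T)$, but does not estimate $S(T)$ itself. Horizon constraints are studied in \cite{PPBP,DBC} for structured systems, whose nonzero entries are independent free parameters. Reza and Faraji \cite{RF} bound the history length needed by a given sensor array.

\medskip\noindent\textbf{Barrier methods and other tools.}
The barrier method, including the averaging and Cauchy--Schwarz steps used below, is due to Batson, Spielman and Srivastava \cite{BSS}. Spectral sparsification has been applied to observability and control in \cite{MSM,SOJ}. Those works select individual site--time pairs, so the active sites change with time. Here the sites are fixed, and the barrier acts on observability indices rather than on the spectrum of a Gramian.

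Several other ingredients are classical. The chain structure goes back to Brunovsk\'y \cite{Brun}. The concavity in Lemma~\ref{lem:chain} is a known property of Hilbert functions in two variables \cite{Iar}. Our fractional condition is a Brascamp--Lieb dimension inequality \cite{BCCT}, and we reduce it to invariant subspaces by the standard argument behind Harder--Narasimhan filtrations. The scaling in Section~\ref{sec:pf-inc} is that of Barthe \cite{Barthe} and Forster \cite{Forster}. We prove the versions that we use.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:tensor} proves \eqref{eq:intro} for every t-product operator and $T\ge m$. Any mask that succeeds with unlimited time can serve as the starting mask.
\item Theorem~\ref{thm:trans} gives the order of $S(T)$ at every horizon for operators with a transitive symmetry group. Theorem~\ref{thm:inc} does the same, up to an incoherence factor, for diagonalizable operators.
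\item Theorem~\ref{thm:round} is a rounding theorem for arbitrary linear systems. It provides the greedy rule behind all three results.
\item Three examples show the need for a horizon condition and the unbounded losses of Bernoulli and dynamics-independent masks.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the tradeoff theorems. Section~\ref{sec:barrier} describes the selection rule, and Section~\ref{sec:sharp} gives the examples. The proofs follow the conclusion, in Section~\ref{sec:proofs}.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[ht]
\centering\small
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$\Vcal,\ N,\ A$ & Set of sites, its size, and the evolution matrix on $\C^{\Vcal}$\\
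$\Lambda,\ d_\lambda$ & Eigenvalues of $A$ and dimensions of its eigenspaces\\
$\Ncal_t(\Omega),\ \phi_\Omega(t)$ & States unseen by $\Omega$ in $t$ steps, and the dimension of this space\\
$h(\Omega),\ \kappa_i$ & Recovery horizon and observability indices of $\Omega$\\
$S(T)$ & Least size of a mask with horizon at most $T$\\
$\rk_t(b,W)$ & Rank of $t$ consecutive readings of the functional $b$ on $W$\\
$\Phi_u(\Omega)$ & Barrier potential, defined in \eqref{eq:pot}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The lifted system}

Let $\Vcal$ be a set of $N$ sites and let $A$ be a matrix acting on $\C^{\Vcal}$. A sensor at $v\in\Vcal$ reads $e_v^*A^tx$ at time $t$, where $x$ is the initial state.

One lateral slice of \eqref{eq:evol} corresponds to $\Vcal=[m]\times[n]$ and $A=\bcirc(\Acal)$, the block circulant matrix whose first block column consists of the frontal slices of $\Acal$. This matrix commutes with the cyclic shifts along the third mode. The projector $P_s$ onto the $s$th Fourier slice is a linear combination of these shifts, and $\sum_{s=1}^nP_s=I$. On the range of $P_s$, the matrix $A$ acts as the $m\times m$ slice $[\widehat\Acal]_{:,:,s}$. The eigenspaces of $A$ are the aggregated blocks of \cite{CHW}.

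\subsection{Recovery horizon and observability indices}

For a mask $\Omega\subseteq\Vcal$ and an integer $t\ge0$, put
\[
\Ncal_t(\Omega)=\{x: e_v^*A^lx=0\text{ for all }v\in\Omega,\ 0\le l<t\},\qquad \phi_\Omega(t)=\dim\Ncal_t(\Omega).
\]
The \emph{horizon} $h(\Omega)$ is the least $t$ with $\Ncal_t(\Omega)=\{0\}$. We call $\Omega$ \emph{identifiable} if such a $t$ exists. In that case $h(\Omega)\le N$ by the Cayley--Hamilton theorem. For t-products, identifiable masks are characterized in \cite[Theorems 3.6 and A.1]{CHW}. We set
\[
S(T)=\min\{|\Omega|:h(\Omega)\le T\},\qquad S(\infty)=\min\{|\Omega|:\Omega\text{ is identifiable}\}.
\]

A vector $x$ lies in $\Ncal_{t+1}$ exactly when $x\in\Ncal_1$ and $Ax\in\Ncal_t$. Hence $A$ induces injections
\begin{equation}\label{eq:inj}
\Ncal_{t+1}/\Ncal_{t+2}\hookrightarrow\Ncal_t/\Ncal_{t+1},
\end{equation}
and $\phi_\Omega$ is convex. If $\Omega$ is identifiable, there are therefore unique positive integers $\kappa_1\ge\kappa_2\ge\cdots$, the \emph{observability indices}, with
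\begin{equation}\label{eq:indices}
\phi_\Omega(t)=\sum_i(\kappa_i-t)_+ .
\end{equation}
In particular $h(\Omega)=\kappa_1$. We use \eqref{eq:indices} to define $\phi_\Omega(t)$ for real $t\ge0$, which amounts to linear interpolation. When $A$ is the cyclic shift, the indices are the gaps between consecutive sensors.

\subsection{Output spaces}

For a row vector $b$, a subspace $W$, and $t\in\{1,2,\dots,\infty\}$, let
\[
\rk_t(b,W)=\dim\{(bA^lx)_{0\le l<t}:x\in W\}.
\]
We use two elementary facts.

\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1} The function $\rk_t(b,\cdot)$ is nondecreasing and satisfies
\[
\rk_t(b,W+W')+\rk_t(b,W\cap W')\le\rk_t(b,W)+\rk_t(b,W').
\]
So for $w_v\ge0$, the maximizers of $\dim W-\sum_vw_v\rk_t(b_v,W)$ are closed under intersection. This holds whether $W$ ranges over all subspaces or over those containing a fixed one. The smallest maximizer is unique, and hence is preserved by every invertible linear map that preserves the maximization problem.

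\item\label{F2} Let $Y$ be $A$-invariant, and let $q$ be the monic polynomial of least degree such that $bq(A)$ vanishes on $Y$. Then $\deg q=\rk_\infty(b,Y)$, because both equal the dimension of the span of the functionals $bA^l|_Y$. The output sequences $(bA^lx)_{l\ge0}$, $x\in Y$, satisfy the linear recurrence with characteristic polynomial $q$. By dimension they are all of its solutions. In particular, such a sequence vanishes identically if its first $\deg q$ terms vanish. We call $q$ the \emph{recurrence polynomial} of $(b,Y)$.
\end{enumerate}

\section{The space--time tradeoff: matching upper and lower bounds}\label{sec:main}

Our upper bounds all take the following form.

\begin{definition}
The matrix $A$ has the \emph{completion property} $\CP(C,\nu)$ if, for every identifiable mask $\Omega_0$, the remaining sites can be listed in one order with the following property. For every integer $T\ge\nu$, adding to $\Omega_0$ the first
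\[
\Big\lfloor\frac{CN}{T-\nu+1}\Big\rfloor
\]
sites of the list (all of them, if there are fewer) gives a mask with horizon at most $T$.
\end{definition}

Take $\Omega_0$ of least size, and count measurements for the lower bound. Then $\CP(C,\nu)$ implies
\begin{equation}\label{eq:two}
\max\Big\{S(\infty),\frac NT\Big\}\le S(T)\le S(\infty)+\frac{CN}{T-\nu+1},\qquad T\ge\nu .
\end{equation}

\subsection{Arbitrary t-product operators}

\begin{theorem}\label{thm:tensor}
Let $\Acal\in\C^{m\times m\times n}$ be arbitrary. Let $\nu$ be an integer such that the minimal polynomial of every slice $[\widehat\Acal]_{:,:,s}$ has degree at most $\nu$; one may always take $\nu=m$. Then $\bcirc(\Acal)$ has the property $\CP(72,\nu)$. In particular, \eqref{eq:intro} holds for all $T\ge m$.
\end{theorem}

For diagonalizable slices with eigenvalue sets $\Lambda_s$, one may take $\nu=\max_s|\Lambda_s|$, whereas the threshold in \cite{CHW} is $|\bigcup_s\Lambda_s|$. The proof applies unchanged to higher-order t-products, with $\Z_n$ replaced by any finite abelian group.

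Under a mild condition on the slices, $S(\infty)$ is explicit. Eigenvalues may still be shared between slices in any pattern.

\begin{corollary}\label{cor:explicit}
Suppose that each slice $[\widehat\Acal]_{:,:,s}$ has $m$ distinct eigenvalues, and that for some $i\in[m]$ every eigenvector of every slice has a nonzero $i$th entry. Put $d=\max_\lambda d_\lambda$. Then
\[
\max\Big\{d,\frac{mn}T\Big\}\le S(T)\le d+\frac{72\,mn}{T-m+1},\qquad T\ge m .
\]
The hypotheses always hold for $m=1$, that is, for every convolution operator on $\Z_n$.
\end{corollary}

\subsection{Systems for which every horizon is admissible}

\begin{theorem}\label{thm:trans}
Suppose that $A$ commutes with a group of permutations that acts transitively on $\Vcal$. Then $A$ has the property $\CP(72,1)$, so that
\[
\max\{S(\infty),N/T\}\le S(T)\le S(\infty)+72N/T\qquad\text{for all }T\ge1 .
\]
\end{theorem}

This covers convolution on every finite group, abelian or not, and the heat and Schr\"odinger evolutions on every finite vertex-transitive graph. The constant does not depend on the dimension of a grid or on the degree of a graph. The DFT-eigenbasis model of \cite{CHW} is the case of convolution on $\Z_m\times\Z_n$.

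Symmetry can also be replaced by incoherence. Suppose that $A=UDU^{-1}$ with $D$ diagonal, and let $U_\lambda$ consist of the $d_\lambda$ columns of $U$ that belong to $\lambda$. Define
\begin{equation}\label{eq:mu}
\mu=\frac1{\sigma_{\min}(U)^2}\,\max_{\lambda\in\Lambda,\ v\in\Vcal}\frac N{d_\lambda}\,\|U_\lambda^*e_v\|_2^2 .
\end{equation}
Averaging over $v$ shows that $\mu\ge1$.

\begin{theorem}\label{thm:inc}
Every diagonalizable matrix $A$ has the property $\CP(72\mu,1)$, with $\mu$ as in \eqref{eq:mu}.
\end{theorem}

For a t-product operator with slice eigenbases $U_s$, take $U$ to be the block diagonal matrix of the $U_s$ followed by the unitary inverse DFT. This gives $\mu\le\mu_0/\min_s\sigma_{\min}(U_s)^2$, where $\mu_0$ is the eigenspace incoherence constant of \cite{CHW}. In particular $\mu\le\mu_0$ when the $U_s$ are unitary.

\section{Sensor selection via a barrier on the observability indices}\label{sec:barrier}

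The three theorems come from one selection rule. We analyze it by comparison with a fractional allocation of sensors.

\subsection{Fractional completions}

\begin{definition}
Let $\tau\ge1$ be an integer. A \emph{fractional completion of $\Omega$ at horizon $\tau$} is a family of weights $w_v\ge0$, $v\in\Vcal$, such that
\begin{equation}\label{eq:frac}
\sum_{v\in\Vcal}w_v\rk_\tau(e_v^*,W)\ge\dim W\qquad\text{for every subspace }W\subseteq\Ncal_\tau(\Omega).
\end{equation}
Its \emph{mass} is $|w|=\sum_vw_v$.
\end{definition}

If $h(\Omega\cup\Omega')\le\tau$, then the indicator of $\Omega'$ satisfies \eqref{eq:frac}. A fractional completion of $\Omega$ is also one of every larger mask.

\begin{proposition}\label{prop:frac}
Let $\Omega$ be identifiable and let $r\ge1$ be an integer. Then $\Omega$ has a fractional completion
\begin{enumerate}[label={\rm(\roman*)}]
\item at horizon $2r+\nu-1$ and of mass at most $2N/r$, in the setting of Theorem~\ref{thm:tensor};
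\item at horizon $2r$ and of mass at most $2N/r$, in the setting of Theorem~\ref{thm:trans};
\item at horizon $2r$ and of mass at most $\mu N/r$, in the setting of Theorem~\ref{thm:inc}.
\end{enumerate}
\end{proposition}

The multiplicities $d_\lambda$ do not enter these masses. The proof removes the large eigenspaces by a short temporal filter and leaves them to $\Omega$. This is why the costs can be summed over dyadic time scales, with $S(\infty)$ paid only once.

\subsection{The rounding theorem}

Fix $\tau\ge1$. For an identifiable mask $\Omega$ and a real number $u>(h(\Omega)-\tau)_+$, define
\begin{equation}\label{eq:pot}
\Phi_u(\Omega)=\sum_{i:\ \kappa_i>\tau}\frac{\kappa_i-\tau}{\tau+u-\kappa_i}.
\end{equation}
This potential is large when some index is close to the barrier $\tau+u$.

\begin{theorem}\label{thm:round}
Let $A$ be any $N\times N$ matrix and let $K,B>0$. Suppose that the identifiable mask $\Omega$ has a fractional completion at horizon $\tau$ of mass at most $K$. Put
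\[
u_\ell=\Big((h(\Omega)-\tau)_++\frac NB\Big)\Big(1-\frac1{K+B+1}\Big)^\ell,\qquad \ell\ge0 .
\]
Start from $\Omega^{(0)}=\Omega$, and obtain $\Omega^{(\ell)}$ from $\Omega^{(\ell-1)}$ by adding a site $v\in\Vcal$ that minimizes $\Phi_{u_\ell}(\Omega^{(\ell-1)}\cup\{v\})$. Then every step is well defined, and
\[
h(\Omega^{(\ell)})<\tau+u_\ell\qquad\text{for all }\ell\ge0 .
\]
\end{theorem}

Thus every $O(K+B+1)$ added sensors halve the bound on the excess of the horizon over $\tau$.

\begin{remark}
The rule does not use the weights $w$, the symmetry group, or an eigendecomposition. It needs only the numbers $\phi_\Omega(t)$, which Gaussian elimination provides. Given $A$, $\Omega_0$ and the parameters $\nu,\mu$, the lists in Theorems~\ref{thm:tensor}, \ref{thm:trans} and \ref{thm:inc} are therefore computed deterministically with polynomially many exact arithmetic operations. In the setting of Corollary~\ref{cor:explicit} with $T\ge2m$, this gives a constant-factor approximation to the smallest mask. Applying the results to $A^\top$ gives the corresponding bounds on the number of actuated sites needed for controllability in $T$ steps.
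\end{remark}

\section{Sharpness and the role of the dynamics}\label{sec:sharp}

\begin{example}[A horizon condition is necessary]
Let $U$ be the $m\times m$ identity matrix with its first row replaced by $(1,\dots,1)$. Let the first frontal slice of $\Acal$ be $U\diag(1,\dots,m)U^{-1}$, and let the other frontal slices vanish. The system consists of $n$ independent copies. In the eigenvector coordinates $y$ of one copy, site $1$ reads $\sum_iy_i\,i^t$, and site $i\ge2$ reads $y_i\,i^t$.

Site $1$ is both necessary and sufficient with unlimited time, so $S(\infty)=n$. In $T\le m$ steps it supplies at most $T$ independent equations, and each other site supplies one. Hence $S(T)\ge n(m-T+1)$. For fixed $0<c<1$ and $T=\lceil cm\rceil$, the ratio of $S(T)$ to $S(\infty)+mn/T$ grows linearly in $m$. So the law $S(T)\asymp S(\infty)+N/T$ fails for general matrices, and for t-products it fails at any fixed fraction of the horizon $m$.
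\end{example}

\begin{example}[Bernoulli masks lose an unbounded factor]
Let $m=1$ and let $A$ be the cyclic shift on $\Z_n$. Then $h(\Omega)\le T$ exactly when every $T$ consecutive sites contain a sensor, so $S(T)=\lceil n/T\rceil$. Let $T\le n$ and $L=\lfloor n/T\rfloor$. A Bernoulli mask of rate $\alpha$ must meet $L$ disjoint intervals of length $T$, so it succeeds with probability at most $\exp(-L(1-\alpha)^T)$. Success with probability $1/2$ forces $L(1-\alpha)^T\le1$. The expected number of sensors then satisfies
\[
\alpha n\ge n\big(1-L^{-1/T}\big)\ge\frac n{2T}\min\{T,\ln L\}.
\]
\end{example}

\begin{example}[The mask must depend on the operator]
Let $n$ be an odd prime and $T=(n-1)/2$. For each $g\ne0$, the shift by $g$ on $\Z_n$ has $S(\infty)=1$ and $S(T)=3$. Now let $\Omega$ be any mask with $4^{|\Omega|}<n$. Apply the pigeonhole principle to the $n$ points $(av/n\bmod1)_{v\in\Omega}$, $a\in\Z_n$. It gives $a\ne0$ such that each $av/n$ is at distance less than $1/4$ from an integer. Then $a\Omega$ misses $T$ consecutive residues, so $\Omega$ fails at horizon $T$ for the shift by $a^{-1}$. A mask that serves all these shifts therefore needs at least $\log_4n$ sensors.
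\end{example}

\section{Conclusion}

For t-product systems with $T\ge2m$, and for systems with a transitive symmetry at every horizon, the least number of sensors for exact recovery is of order $S(\infty)+N/T$. The aggregated spectral blocks contribute a fixed cost, and all further sensors are exchanged for time at a constant multiple of the counting rate. Attaining this rate requires, in general, a mask designed for the dynamics.

We have not optimized the constant $72$, and the upper bound in \eqref{eq:intro} is informative only when $T-m+1>72$. We also give no estimate for the conditioning of the recovery problem. The best constant, and the additional cost of a prescribed noise tolerance, are not determined here.

\section{Proofs of the main results}\label{sec:proofs}

We prove the rounding theorem first, then construct the fractional completions, and finally combine the two.

\subsection{Proof of Theorem \ref{thm:round}}

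In the next three lemmas, $\Omega$ is identifiable and $\tau\ge1$ is fixed. We write $\Ncal_t=\Ncal_t(\Omega)$ and $H=(h(\Omega)-\tau)_+$. For integers $y\ge1$, let $a_y$ be the number of indices $\kappa_i$ equal to $\tau+y$, and put
\[
V_y=\sum_{l=0}^{y-1}A^l\Ncal_{\tau+y-1},\qquad R_{v,y}=\rk_\tau(e_v^*,V_y).
\]
The space $V_y$ collects the parts above level $\tau$ of all chains of length at least $\tau+y$. The effect of a new sensor $v$ is measured by
\[
\gamma_v(s)=\phi_\Omega(\tau+s)-\phi_{\Omega\cup\{v\}}(\tau+s)\ge0,\qquad s\ge0 .
\]

\begin{lemma}\label{lem:chain}
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\Ncal_\tau=V_1\supseteq V_2\supseteq\cdots\supseteq V_{H+1}=\{0\}$ and $\dim V_y\ge\sum_{z\ge y}za_z$.
\item For every site $v$, every integer $y\ge1$ and every real $s\le y$,
\[
\gamma_v(s_+)\ge\min\{y-s,\ R_{v,y}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$ and put $t=\tau+y-1$.

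(i) Since $\Ncal_{t+1}+A\Ncal_{t+1}\subseteq\Ncal_t$, we have $V_{y+1}\subseteq V_y$. Also $\Ncal_{\tau+H}=\{0\}$, so $V_{H+1}=\{0\}$. Let $E$ be a complement of $\Ncal_{t+1}$ in $\Ncal_t$. By \eqref{eq:inj}, $A^l$ maps $E$ injectively into $\Ncal_{t-l}/\Ncal_{t-l+1}$ for $0\le l<y$. Hence the sum $\Ncal_{t+1}+E+AE+\dots+A^{y-1}E$ is direct, and it lies in $V_y$. By \eqref{eq:indices} its dimension is
\[
\sum_{z\ge y}(z-y)a_z+y\sum_{z\ge y}a_z=\sum_{z\ge y}za_z .
\]

(ii) For $0\le i\le y$ put
\[
E_i=\sum_{0\le l<i}A^l\Ncal_t\subseteq\Ncal_{t-i+1},\qquad \rho(i)=\rk_{t-i+1}(e_v^*,E_i).
\]
Then $\rho(0)=0$ and $\rho(y)=R_{v,y}$. Let $I_i$ be the space of polynomials $f(\zeta)$ of degree at most $t-i$ such that $e_v^*f(A)$ vanishes on $E_i$. Thus $\rho(i)=t-i+1-\dim I_i$. For $1\le i\le y-1$, the definitions give
\[
I_i+\zeta I_i\subseteq I_{i-1},\qquad I_i\cap\zeta I_i=\zeta I_{i+1}.
\]
Therefore $2\dim I_i\le\dim I_{i-1}+\dim I_{i+1}$, which says that $\rho$ is concave.

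If $\rho(i)<i$, then one of the first $i$ increments of the integer sequence $\rho$ is nonpositive. By concavity so are all later increments, and hence $\rho(y)\le\rho(i)$. In every case,
\[
\rho(i)\ge\min\{i,R_{v,y}\}.
\]
For an integer $0\le s\le y$, take $i=y-s$. Then $E_i\subseteq\Ncal_{\tau+s}$, so
\[
\gamma_v(s)=\rk_{\tau+s}(e_v^*,\Ncal_{\tau+s})\ge\rho(y-s)\ge\min\{y-s,R_{v,y}\}.
\]
The two outer expressions are affine between consecutive integers, so the inequality between them extends to real $s\in[0,y]$. For $s<0$, use $\gamma_v(0)\ge\rho(y)=R_{v,y}$.
\end{proof}

We shall twice use the following consequence of summation by parts. If $\sum_{z\ge y}p_z\ge\sum_{z\ge y}p'_z$ for all $1\le y\le H$, then
\begin{equation}\label{eq:abel}
\sum_{y=1}^Hp_yf_y\ge\sum_{y=1}^Hp'_yf_y\qquad\text{whenever }0\le f_1\le\dots\le f_H .
\end{equation}

\begin{lemma}\label{lem:gain}
Suppose that $u>H\ge1$ and that $\Omega$ has a fractional completion $w$ at horizon $\tau$ with $|w|\le K$. Put $\Psi_u=\sum_{y=1}^Hya_y/(u-y)^2$. Then some site $v$ satisfies
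\[
\Phi_u(\Omega)-\Phi_u(\Omega\cup\{v\})\ge\frac{u\,\Psi_u}{K+\Phi_u(\Omega)} .
\]
\end{lemma}

\begin{proof}
All sums over $y$ run from $1$ to $H$. Put $D_y=u-y$, so that $\Phi_u(\Omega)=\sum_yya_y/D_y$. Let $\theta=\Psi_u/(K+\Phi_u(\Omega))>0$.

\smallskip\noindent\emph{Step 1: choice of the site.}
The sequence $f_y=D_y^{-1}(D_y^{-1}-\theta)_+$ is nonnegative and nondecreasing. By \eqref{eq:frac} and Lemma~\ref{lem:chain}(i), we have $\sum_vw_vR_{v,y}\ge\sum_{z\ge y}za_z$. So \eqref{eq:abel} gives
\[
\sum_vw_v\sum_y(R_{v,y}-R_{v,y+1})f_y\ge\sum_yya_yf_y\ge\Psi_u-\theta\,\Phi_u(\Omega)=\theta K .
\]
Hence some site $v$ has $\sum_y(R_{v,y}-R_{v,y+1})f_y\ge\theta$. Fix this site. Put $c_y=R_{v,y}-R_{v,y+1}\ge0$ if $f_y>0$, and $c_y=0$ otherwise. Define
\[
C_y=\sum_{z\ge y}c_z\le R_{v,y},\qquad \beta_y=\sum_{z\ge y}\frac{c_z}{D_z},
\]
with $C_{H+1}=\beta_{H+1}=0$. The choice of $v$ now reads
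\begin{equation}\label{eq:choice}
\sum_y\frac{c_y}{D_y^2}\ge\theta(1+\beta_1).
\end{equation}

\smallskip\noindent\emph{Step 2: the decrease of the potential.}
For $0\le y<u$, integration by parts gives
\[
\int_{-\infty}^u(y-s_+)_+\frac{2\,ds}{(u-s)^3}=\frac1{u-y}-\frac1u=\frac y{u(u-y)} .
\]
Apply this to the indices of $\Omega$ and of $\Omega\cup\{v\}$, and use \eqref{eq:indices}. We obtain
\begin{equation}\label{eq:integral}
\Gamma:=\frac{\Phi_u(\Omega)-\Phi_u(\Omega\cup\{v\})}u=\int_{-\infty}^u\gamma_v(s_+)\frac{2\,ds}{(u-s)^3}.
\end{equation}

The intervals $J_y=[y-C_y,\ y-C_{y+1}]$ have lengths $c_y$. They are disjoint and ordered from left to right. Let $J$ be their union. Suppose that $J$ meets $[s,\infty)$, and let $y$ be the least index such that $J_y$ does. Then $s\le y$, and by Lemma~\ref{lem:chain}(ii) the length of $J\cap[s,\infty)$ is
\[
C_{y+1}+\min\{c_y,\ y-C_{y+1}-s\}=\min\{C_y,\ y-s\}\le\gamma_v(s_+).
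\]
The same bound is trivial if $J\cap[s,\infty)$ is empty. Insert it into \eqref{eq:integral} and exchange the order of integration:
\[
\Gamma\ge\int_J\frac{ds}{(u-s)^2}=\sum_y\frac{c_y}{(D_y+C_{y+1})(D_y+C_y)} .
\]

\smallskip\noindent\emph{Step 3: a Sherman--Morrison bound.}
Since $D_z\le D_y$ for $z\ge y$, we have $C_y\le D_y\beta_y$ and $C_{y+1}\le D_y\beta_{y+1}$. Therefore
\[
\Gamma\ge\sum_y\frac{p_y}{D_y},\qquad
p_y:=\frac{c_y/D_y}{(1+\beta_{y+1})(1+\beta_y)}=\frac{\beta_y}{1+\beta_y}-\frac{\beta_{y+1}}{1+\beta_{y+1}} .
\]
The tail sums satisfy $\sum_{z\ge y}p_z=\beta_y/(1+\beta_y)\ge\beta_y/(1+\beta_1)$. Apply \eqref{eq:abel} with the increasing sequence $1/D_y$, and then use \eqref{eq:choice}:
\[
\Gamma\ge\frac{\sum_yc_y/D_y^2}{1+\sum_yc_y/D_y}\ge\theta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $K,B>0$. Suppose that $\Omega$ has a fractional completion at horizon $\tau$ of mass at most $K$, that $u>H$, and that $\Phi_u(\Omega)\le B$. Put $\delta=u/(K+B+1)$ and $u'=u-\delta$. Then $u'>H$, and $\Phi_{u'}(\Omega\cup\{v\})\le B$ for some site $v$.
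\end{lemma}

\begin{proof}
If $H=0$, all the potentials vanish. Otherwise $H/(u-H)\le\Phi_u(\Omega)\le B$, so
\[
H\le\frac{uB}{B+1}<\frac{u(K+B)}{K+B+1}=u' .
\]
Put $D_y=u'-y$ and
\[
\Delta=\Phi_{u'}(\Omega)-\Phi_u(\Omega)=\delta\sum_y\frac{ya_y}{D_y(D_y+\delta)},\qquad
Q=\sum_y\frac{ya_y}{D_y^2(D_y+\delta)} .
\]
Then $\Psi_{u'}=\Delta/\delta+\delta Q$. The Cauchy--Schwarz inequality gives $(\Delta/\delta)^2\le\Phi_u(\Omega)\,Q\le BQ$. Since $u'=(K+B)\delta$, it follows that
\[
u'\Psi_{u'}\ge(K+B)\Big(\Delta+\frac{\Delta^2}B\Big)\ge\Delta(K+B+\Delta)\ge\Delta\big(K+\Phi_{u'}(\Omega)\big).
\]
By Lemma~\ref{lem:gain}, some site lowers $\Phi_{u'}$ by at least $\Delta$. For this site, $\Phi_{u'}(\Omega\cup\{v\})\le\Phi_u(\Omega)\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We have $u_0=H+N/B$ and $\sum_yya_y=\phi_\Omega(\tau)\le N$, so $\Phi_{u_0}(\Omega)\le B$. The fractional completion remains valid as the mask grows. By induction, Lemma~\ref{lem:step} shows that each step is well defined, that $u_\ell>(h(\Omega^{(\ell)})-\tau)_+$, and that $\Phi_{u_\ell}(\Omega^{(\ell)})\le B$.
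\end{proof}

\subsection{Proof of Proposition \ref{prop:frac}, parts (i) and (ii)}

In part (i), let $G$ be the group of cyclic shifts along the third mode. In part (ii), let $G$ be the given transitive group and set $\nu=1$. We identify $G$ with a group of permutation matrices. Write $\mathfrak G$ for their linear span, whose elements all commute with $A$. Put $r'=r+\nu-1$ and $\tau=r+r'$.

\medskip\noindent\emph{Step 1: a subspace on which every sensor obeys a short recurrence.}
For $w\in[0,\infty)^{\Vcal}$ define
\begin{equation}\label{eq:M}
M(w)=\max_W\Big\{\dim W-\sum_vw_v\rk_\infty(e_v^*,W)\Big\},
\end{equation}
where $W$ ranges over all subspaces. This is a maximum of finitely many affine functions of $w$. It is nonnegative and $G$-invariant, and $M(0)=N$. Hence the convex function $M(w)+r|w|$ attains its minimum, and by averaging it does so at a $G$-invariant $w$. Fix such a minimizer. Comparison with $0$ gives $|w|\le N/r$.

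Let $Z$ be the smallest maximizer in \eqref{eq:M}. By \ref{F1}, $Z$ is $G$-invariant. It is also $A$-invariant. To see this, choose $\zeta\notin\Lambda$. The invertible matrix $A-\zeta I$ maps the kernel of each output map $x\mapsto(e_v^*A^lx)_{l\ge0}$ onto itself. It therefore preserves every function $\rk_\infty(e_v^*,\cdot)$, and hence preserves $Z$.

Increase one weight $w_v$ by a small $\eta>0$. Because $Z$ is contained in every maximizer, $M$ decreases by exactly $\eta\rk_\infty(e_v^*,Z)$. Minimality of $w$ then gives
\begin{equation}\label{eq:short}
\rk_\infty(e_v^*,Z)\le r\qquad\text{for every }v .
\end{equation}

Let $q_v$ be the recurrence polynomial of $(e_v^*,Z)$. It has degree at most $r$ and depends only on the $G$-orbit of $v$. The filtered sensors $b_v=e_v^*q_v(A)$ vanish on $Z$ and are permuted by $G$. The output of $b_v$ is obtained by applying the recurrence operator of $q_v$ to the output of $e_v^*$. By \ref{F2}, the kernel of that operator is exactly the output space of $(e_v^*,Z)$. Thus, for $W\supseteq Z$,
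\[
\rk_\infty(b_v,W)=\rk_\infty(e_v^*,W)-\rk_\infty(e_v^*,Z).
\]
Since $Z$ is a maximizer in \eqref{eq:M}, we conclude that
\begin{equation}\label{eq:infinite}
\dim W-\dim Z\le\sum_vw_v\rk_\infty(b_v,W)\qquad\text{for every }W\supseteq Z .
\end{equation}

\medskip\noindent\emph{Step 2: shortening a long recurrence.}
We claim that if $Y$ is $A$-invariant and $\rk_\infty(b_v,Y)>r'$, then some $F\in\mathfrak G$ satisfies
\begin{equation}\label{eq:twist}
r\le\rk_\infty(b_vF,Y)\le r' .
\end{equation}

In part (i), consider $F=P_1+\dots+P_s$ for $s=0,\dots,n$. Each $\rk_\infty(b_vP_s,Y)$ is at most $\nu$, by the assumption on the minimal polynomials. The function $\rk_\infty(\cdot,Y)$ is subadditive. So $\rk_\infty(b_vF,Y)$ starts at $0$, ends above $r'$, and rises by at most $\nu$ at each step. The first value that is at least $r$ satisfies \eqref{eq:twist}.

In part (ii), factor the recurrence polynomial of $(b_v,Y)$ as $f_1f_2$ with $\deg f_2=r$. By \ref{F2}, $\rk_\infty(b_vf_1(A),Y)=r$. By transitivity, the row vectors $e_v^*g$, $g\in G$, span all row vectors. Hence $e_v^*f_1(A)=e_v^*F$ for some $F\in\mathfrak G$. Since $F$ commutes with $q_v(A)$, we get $b_vF=b_vf_1(A)$. This proves the claim.

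\medskip\noindent\emph{Step 3: passage to a finite horizon.}
Start with $Y_0=\C^{\Vcal}$. As long as some site $v_\ell$ has $\rk_\infty(b_{v_\ell},Y_\ell)>r'$, choose $F_\ell$ as in \eqref{eq:twist} and put
\[
Y_{\ell+1}=\{x\in Y_\ell:\ b_{v_\ell}F_\ell A^lx=0\text{ for }0\le l<r'\}.
\]
By \ref{F2}, these equations then hold for all $l\ge0$. So $Y_{\ell+1}$ is $A$-invariant and has codimension at least $r$ in $Y_\ell$. It contains $Z$, because $F_\ell A^lZ\subseteq Z$. The process stops after $L\le N/r$ steps. At that point $\rk_\infty(b_v,Y_L)\le r'$ for all $v$. By \ref{F2} again, $\rk_\infty(b_v,\cdot)$ and $\rk_{r'}(b_v,\cdot)$ agree on subspaces of $Y_L$.

Let $W\supseteq Z$ be $G$-invariant. Then $F_\ell W\subseteq W$, so
\[
\dim W-\dim(W\cap Y_L)\le\sum_{\ell<L}\rk_{r'}(b_{v_\ell}F_\ell,W)\le\sum_{\ell<L}\rk_{r'}(b_{v_\ell},W).
\]
Applying \eqref{eq:infinite} to $W\cap Y_L$ gives
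\[
\dim(W\cap Y_L)-\dim Z\le\sum_vw_v\rk_{r'}(b_v,W\cap Y_L)\le\sum_vw_v\rk_{r'}(b_v,W).
\]
Let $w'$ be the sum of $w$ and the $L$ uniform probability measures on the orbits of $v_0,\dots,v_{L-1}$. Then $w'$ is $G$-invariant and $|w'|\le2N/r$. Since $W$ is $G$-invariant, $\rk_{r'}(b_v,W)$ is constant on each orbit. Adding the last two displays therefore yields
\begin{equation}\label{eq:finite}
\dim W-\dim Z\le\sum_vw'_v\rk_{r'}(b_v,W).
\end{equation}
Now maximize the left side minus the right side of \eqref{eq:finite} over all subspaces $W\supseteq Z$. By \ref{F1}, the smallest maximizer is $G$-invariant. Hence \eqref{eq:finite} holds for every $W\supseteq Z$, invariant or not.

\medskip\noindent\emph{Step 4: the given mask accounts for $Z$.}
Let $x\in Z\cap\Ncal_\tau(\Omega)$. By \eqref{eq:short} and \ref{F2}, the readings of $x$ on $\Omega$ vanish at all times. Since $\Omega$ is identifiable, $x=0$.

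So any subspace $W\subseteq\Ncal_\tau(\Omega)$ meets $Z$ trivially. Apply \eqref{eq:finite} to $W+Z$, and recall that the outputs of $b_v$ vanish on $Z$:
\[
\dim W\le\sum_vw'_v\rk_{r'}(b_v,W)\le\sum_vw'_v\rk_\tau(e_v^*,W).
\]
The last inequality holds because the first $r'$ readings of $b_v$ are linear combinations of the first $r'+r=\tau$ readings of $e_v^*$. Thus $w'$ is the required fractional completion. \qed

\subsection{Proof of Proposition \ref{prop:frac}, part (iii)}\label{sec:pf-inc}

Rescale $U$ so that $\sigma_{\min}(U)=1$. If $|\Lambda|\le2r$, then the minimal polynomial of $A$ has degree at most $2r$. In that case $\Ncal_{2r}(\Omega)=\{0\}$, and $w=0$ suffices.

Assume now that $|\Lambda|>2r$. Put
\[
\Lambda'=\{\lambda\in\Lambda:d_\lambda<N/r\},\qquad q(\zeta)=\prod_{\lambda\in\Lambda\setminus\Lambda'}(\zeta-\lambda).
\]
Then $\deg q\le r$ and $|\Lambda'|>r$. So we can choose numbers $\pi_\lambda$, $\lambda\in\Lambda'$, with $rd_\lambda/N\le\pi_\lambda<1$ and $\sum_\lambda\pi_\lambda=r$. From here on, sums over $\lambda$ run over $\Lambda'$.

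\medskip\noindent\emph{Step 1: scaling the temporal profiles.}
Let $f_\lambda=(1,\lambda,\dots,\lambda^{r-1})^\top$. For $\xi\in\mathbb R^{\Lambda'}$ put $\Sigma(\xi)=\sum_\lambda e^{\xi_\lambda}f_\lambda f_\lambda^*$, and consider
\[
\xi\longmapsto\ln\det\Sigma(\xi)-\sum_\lambda\pi_\lambda\xi_\lambda .
\]
This function is unchanged when one constant is added to all $\xi_\lambda$. By the Cauchy--Binet formula, $\det\Sigma(\xi)=\sum_{|I|=r}c_I\exp(\sum_{\lambda\in I}\xi_\lambda)$. Every $c_I$ is positive, being the squared modulus of a Vandermonde determinant. The vector $\pi$ lies in the relative interior of the convex hull of the indicators of the $r$-element sets $I$. Hence the function tends to infinity on the hyperplane $\sum_\lambda\xi_\lambda=0$, and it attains its minimum.

Fix a minimizer $\xi$, write $\Sigma=\Sigma(\xi)$, and put $z_\lambda=e^{\xi_\lambda/2}\Sigma^{-1/2}f_\lambda$. The definition of $\Sigma$ and the vanishing of the gradient give
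\[
\sum_\lambda z_\lambda z_\lambda^*=I_r,\qquad \|z_\lambda\|_2^2=\pi_\lambda .
\]

\medskip\noindent\emph{Step 2: from norms to ranks.}
For $y=(y_\lambda)\in\bigoplus_\lambda\C^{d_\lambda}$ define
\[
M_vy=\sum_\lambda d_\lambda^{-1/2}(e_v^*U_\lambda y_\lambda)\,z_\lambda\in\C^r .
\]
By \eqref{eq:mu},
\[
M_vM_v^*=\sum_\lambda d_\lambda^{-1}\|U_\lambda^*e_v\|_2^2\,z_\lambda z_\lambda^*\preceq\frac\mu NI_r .
\]
Since $\sigma_{\min}(U)=1$, we also have
\[
\sum_v\|M_vy\|_2^2=\sum_{l=1}^r\Big\|\sum_\lambda d_\lambda^{-1/2}[z_\lambda]_l\,U_\lambda y_\lambda\Big\|_2^2
\ge\sum_\lambda\frac{\pi_\lambda}{d_\lambda}\|y_\lambda\|_2^2\ge\frac rN\|y\|_2^2 .
\]
The squared Frobenius norm is at most the rank times the squared operator norm. Hence every subspace $Y$ of $\bigoplus_\lambda\C^{d_\lambda}$ satisfies
\begin{equation}\label{eq:rankY}
\sum_v\rank(M_v|_Y)\ge\frac N\mu\sum_v\big\|M_v|_Y\big\|_F^2\ge\frac r\mu\dim Y .
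\end{equation}

\medskip\noindent\emph{Step 3: return to the sensors.}
Let $W\subseteq\Ncal_{2r}(\Omega)$. Suppose that $x\in W$ and $q(A)x=0$. Then the readings of $x$ satisfy a recurrence of order at most $r$, so they vanish on $\Omega$ at all times, and $x=0$. Hence the formula
\[
q(A)x=\sum_\lambda e^{\xi_\lambda/2}d_\lambda^{-1/2}U_\lambda y_\lambda
\]
defines a linear isomorphism $x\mapsto y$ from $W$ onto a subspace $Y$. Under it,
\[
M_vy=\Sigma^{-1/2}\big(e_v^*A^lq(A)x\big)_{0\le l<r},
\]
which is a linear function of the first $2r$ readings at $v$. So $\rank(M_v|_Y)\le\rk_{2r}(e_v^*,W)$. By \eqref{eq:rankY}, the constant weights $w_v=\mu/r$ satisfy \eqref{eq:frac}. \qed

\subsection{Proof of Theorems \ref{thm:tensor}, \ref{thm:trans} and \ref{thm:inc}}

Set $\mu=1$ in the first two theorems and $\nu=1$ in the last two. In each case, Proposition~\ref{prop:frac} gives every identifiable mask a fractional completion at horizon $\nu-1+2r$ of mass at most $2\mu N/r$, for every integer $r\ge1$. We deduce $\CP(72\mu,\nu)$.

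Start from an identifiable mask $\Omega_0$. Run one phase for each $r\in\{1,2,4,\dots\}$ with $3r<N$, in decreasing order of $r$. Phase $r$ begins with a mask of horizon at most $\nu-1+6r$. For the first phase this holds because $h(\Omega_0)\le N\le6r$.

In phase $r$, apply Theorem~\ref{thm:round} with
\[
\tau=\nu-1+2r,\qquad K=\frac{2\mu N}r,\qquad B=\frac Nr .
\]
Then $u_0\le4r+r=5r$. After $\ell=\lceil(K+B+1)\ln5\rceil$ steps we have $u_\ell\le r$. The horizon is then at most $\nu-1+3r$, which is the condition needed to begin phase $r/2$. Since $\mu\ge1$ and $N/r>3$, the number of sites added in the phase is at most
\[
\ell\le1.61\Big(\frac{3\mu N}r+1\Big)+1\le\frac{6\mu N}r .
\]
List the new sites in the order in which they were added, followed by all unused sites.

Now let $T\ge\nu$ and put $t=T-\nu+1$. If $t\le2$, the first $\lfloor72\mu N/t\rfloor$ entries exhaust the list, and the full mask has horizon $1$. Otherwise let $r_0$ be the largest power of two with $3r_0\le t$, so that $6r_0>t$. If $3r_0\ge N$, then already $h(\Omega_0)\le N\le T$. If $3r_0<N$, then the mask at the end of phase $r_0$ has horizon at most $\nu-1+3r_0\le T$. The number of sites added up to that point is at most
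\[
\sum_{j\ge0}\frac{6\mu N}{2^jr_0}=\frac{12\mu N}{r_0}<\frac{72\mu N}{T-\nu+1}.
\]
Adding further sites cannot increase the horizon. \qed

\subsection{Proof of Corollary \ref{cor:explicit}}

By Theorem~\ref{thm:tensor} and \eqref{eq:two}, it suffices to show that $S(\infty)=d$. The states that a mask never sees form an $A$-invariant subspace. So a mask is identifiable exactly when no eigenvector of $A$ vanishes on it. This gives $S(\infty)\ge d$.

Each slice has simple spectrum, so an eigenvalue $\lambda$ occurs in exactly $d_\lambda$ slices, and $d\le n$. Along the tube with first index $i$, an eigenvector of $A$ for $\lambda$ has entries
\[
\sum_sc_s\,\omega^{(s-1)(k-1)},\qquad k\in[n].
\]
Here $\omega$ is the primitive $n$th root of unity defining the DFT, and $s$ runs over the $d_\lambda$ slices that contain $\lambda$. By the hypothesis on the $i$th entries, the coefficients $c_s$ are not all zero. The nodes $\omega^{s-1}$ are distinct, so by the Vandermonde determinant this sum cannot vanish for all $k=1,\dots,d$. Hence $\{i\}\times[d]$ is identifiable. \qed

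\end{document}
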